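# A SHORT PROOF OF ASYMPTOTIC INDEPENDENCE FOR THE BOOTSTRAP PRE-TEST IN PROXY-SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelini, Cavaliere and Fanelli (2024) state that their bootstrap test of proxy relevance is asymptotically independent of every statistic of the original sample, whether the proxies are strong or weak. For strong proxies we prove this in full with one coupling inequality. For weak proxies the statement is false as printed, because the sign of the test statistic is determined by the data. We prove the corrected statement, which concerns the absolute value of the statistic and hence the decision of the test. It holds for any number of proxies under the triangular normalization of the relevance matrix. The proof rests on an exact identity for the studentizing matrix and needs no second-order expansion.

## 1. Introduction

Proxy-SVARs identify structural shocks through their covariance with external variables (Mertens and Ravn, 2013). Standard inference fails when this covariance is local to zero, as in Staiger and Stock (1997); see Montiel Olea, Stock and Watson (2021). Screening the proxies first does not usually help, since the screening distorts the inference that follows.

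Angelini, Cavaliere and Fanelli (2024), henceforth ACF, build on Angelini, Cavaliere and Fanelli (2022) to design a pre-test without this defect. It checks whether a small number of bootstrap replications of a minimum distance estimator look Gaussian. Their main result, Proposition 7, is that the test statistic is asymptotically independent of the data. It rests on the null limit and the consistency of the test (their Propositions 5 and 6). We use the numbering of the October 2023 arXiv version.

Under strong proxies, ACF combine the Berry–Esseen theorem with iterated expectations and uniform integrability. Under weak proxies, they use Hessian expansions, an almost sure representation and a continuous mapping theorem for conditional laws to argue that the bootstrap limit is non-Gaussian. This leaves open whether the limit differs from the Gaussian cdf at the point where the test compares the two.

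The closest later work is Cavaliere, Fanelli and Georgiev (2025), who develop such diagnostics in general; see also Junare (2026). They too treat the pointwise statistic by the Berry–Esseen theorem (their Remark 3.1). Their consistency result (Theorem 3.2) assumes that the limit discrepancy is almost surely nonzero, which is the difficult step in the present model.

Our proof has two parts. Under strong proxies, the statistic is within $o_p(1)$ of a standardized binomial variable that is exactly independent of the data. Under weak proxies, an algebraic identity shows that the studentized bootstrap estimator diverges. Only its sign then matters, and an analyticity argument shows that the probability of a negative sign almost surely differs from the Gaussian benchmark.

The weak-proxy result departs from ACF's statement in two respects. First, it concerns the absolute value of the statistic, and we prove that the signed version is false. Second, ACF leave open the normalization of the estimator and the choice of a matrix square root, and we fix both. Other exactly identifying choices are covered for a norm version of the test. Over-identified versions of the estimator are covered only under strong proxies.

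Several ideas are borrowed. Representing bootstrap draws by uniform variables appears in ACF and in Cavaliere et al. (2025); we add a comparison at the Gaussian threshold. Random bootstrap limits of the kind found below are studied by Dümbgen (1993) and Cavaliere and Georgiev (2020). Bücher and Kojadinovic (2019) relate bootstrap consistency to asymptotic independence.

Section 2 illustrates the mechanism. Sections 3 and 4 give the model and the assumptions, Section 5 the results, and Section 6 closing comments. All proofs are in the Supplement.

## 2. Motivating example: a single weak proxy

This section is informal, and the proofs do not use it. Take two variables and one weak proxy, with i.i.d. standard Gaussian innovations and measurement error. The estimated impact vector $\hat B$ is essentially the point of the unit circle in the direction of the sample covariance between residuals and proxy. That direction remains random in large samples, and its bootstrap analog differs from it by an angle $\phi$ that does not vanish.

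The estimated variance of $T^{1/2}\hat B$ is of order $T$ along the circle and of order one across it. Studentization therefore retains only the radial part of $\hat B^*-\hat B$, and the first studentized coordinate is approximately
$$(2T)^{1/2}\,\hat B_1\,(\cos\phi-1).$$
Since a chord points inward, almost all replications are large and have the sign of $-\hat B_1$. The test rejects, but the side on which it rejects is a function of the data.

## 3. Model and test statistic

Let $Y_t=\Pi X_t+u_t$ be a stable $n$-dimensional VAR with positive definite innovation covariance $\Sigma_u$. There are $s$ proxies, $1\le s<n$, given by
$$w_t=\Lambda_T\tilde\varepsilon_t+\omega_t .$$
Here $\tilde\varepsilon_t$ collects $s$ orthonormal structural shocks with $n\times s$ impact matrix $B_0$, and $\omega_t$ is uncorrelated with $u_t$. Thus $G_T:=E(u_tw_t')=B_0\Lambda_T'$.

We identify a pair of matrices with the vector of its free elements. For $\sigma=(\Sigma,G)$ and $\theta=(B,\Lambda)$, let
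$$\mu(\sigma):=(G'\Sigma^{-1}G,\;G),\qquad f(\theta):=(\Lambda\Lambda',\;B\Lambda'),$$
with Jacobians $J_\sigma$ and $J_\theta$. Let $\hat\sigma=(\hat\Sigma,\hat G)$ be the sample covariances computed from the VAR residuals and the proxies, and let $\hat V$ estimate the asymptotic variance of $\hat\sigma$.

The estimator $\hat\theta$ minimizes the distance between $f(\theta)$ and $\mu(\hat\sigma)$ with weight $(J_\sigma\hat VJ_\sigma')^{-1}$. Its bootstrap analog $\hat\theta^*$ uses the moving block bootstrap version $\hat\sigma^*$ in place of $\hat\sigma$. With the Jacobians evaluated at $\hat\sigma$ and $\hat\theta$, put
$$\hat V_\theta^{-1}:=J_\theta'(J_\sigma\hat VJ_\sigma')^{-1}J_\theta,\qquad \Gamma^*:=T^{1/2}\hat V_\theta^{-1/2}(\hat\theta^*-\hat\theta).$$
Set $\Gamma^*:=0$ when it is undefined. Its first element $\Gamma_1^*$ corresponds to the $(1,1)$ entry of $B$.

Fix $x\in\mathbb R$, let $\Phi$ be the standard normal cdf, and write $P^*$ and $E^*$ for probability and expectation given the data. Define
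$$p:=\Phi(x),\qquad p_T:=P^*(\Gamma_1^*\le x).$$
Let $\hat p$ be the fraction of $N$ conditionally i.i.d. replications of $\Gamma_1^*$ that do not exceed $x$. ACF's statistic is
$$\tau:=N^{1/2}\hat U^{-1/2}(\hat p-p),$$
where $\hat U\ge0$ either equals $p(1-p)$ or satisfies $\hat U-p_T(1-p_T)\to_p0$. If $\hat U=0$, we read $\tau$ as $\pm\infty$ according to the sign of $\hat p-p$. The test rejects relevance when $|\tau|$ is large.

## 4. Assumptions and asymptotics

Throughout, $T$ and $N$ diverge jointly. The first assumption is part of the hypotheses of ACF's Proposition 5.

**Assumption 1 (Strong proxies).** $N/T\to0$ and $p_T-p=O_p(T^{-1/2})$.

The second describes the setting of their Proposition 6.

**Assumption 2 (Weak proxies).** $\Lambda_T=CT^{-1/2}$ for a fixed matrix $C$. With $\sigma_T:=(\Sigma_u,G_T)$ and some positive definite $V$,
$$T^{1/2}(\hat\sigma-\sigma_T)\to_dN(0,V),\qquad \hat V\to_pV,$$
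and the bootstrap law of $T^{1/2}(\hat\sigma^*-\hat\sigma)$ converges weakly to $N(0,V)$ in probability.

Like ACF, we take $V$ positive definite and $\hat V$ consistent. The two Gaussian limits are the published reduced-form results that ACF also import; see Theorems 2.1 and 4.1 in Brüggemann, Jentsch and Trenkler (2016) and, with proxies, in Jentsch and Lunsford (2022). They hold under the $\alpha$-mixing and eighth-order cumulant conditions maintained by ACF, for a block length $\ell\to\infty$ with $\ell^3/T\to0$, and they do not involve $\theta$. The drift in the proxy is harmless. Since $\hat G$ and $\hat G^*$ are linear in $w_t$, the term $T^{-1/2}C\tilde\varepsilon_t$ only adds $B_0C'+o_p(1)$ to both $T^{1/2}\hat G$ and $T^{1/2}\hat G^*$.

**Assumption 3 (Normalization).** In estimation, $B$ is unrestricted and $\Lambda$ is triangular with positive diagonal. The root $\hat V_\theta^{-1/2}$ is the symmetric positive semidefinite one.

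Assumption 3 concerns the computation of the test and does not restrict the data generating process. For $s=1$ the condition on $\Lambda$ is a sign convention. For $s>1$, ACF use a triangular $\Lambda$ in their oil market application.

## 5. Post-test inference

For a random variable $X$ and $y\in\mathbb R$, let
$$d_T(X,y):=\sup_{\mathcal E}\big|P(\mathcal E\cap\{X\le y\})-P(\mathcal E)P(X\le y)\big|,$$
where $\mathcal E$ ranges over all events determined by the original sample. ACF's Proposition 7 asserts that the difference vanishes for $X=\tau$ and $\mathcal E=\{\rho_T\le y'\}$, for any $y'$ and any statistic $\rho_T$ based on the sample estimates.

**Proposition 1 (Strong proxies).** *Under Assumption 1, for every $y$,*
$$P^*(\tau\le y)\to_p\Phi(y),\qquad d_T(\tau,y)\to0,\qquad d_T(|\tau|,y)\to0 .$$

This gives ACF's Proposition 5 and the strong-proxy half of their Proposition 7, uniformly over $\rho_T$.

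**Proposition 2 (Weak proxies).** *Under Assumptions 2 and 3, for every $x$, it holds that $N^{1/2}/|\tau|=O_p(1)$ and $d_T(|\tau|,y)\to0$ for every $y$. If $\hat U=p(1-p)$, then $N^{-1/2}|\tau|$ converges in distribution to a bounded, almost surely positive variable.*

This gives ACF's Proposition 6 and the corrected weak-proxy half of their Proposition 7. The absolute value cannot be removed.

**Proposition 3 (Dependence of the sign on the data).** *Let Assumptions 2 and 3 hold with $s=1$, and let $\rho_T$ be the first element of $T^{1/2}\hat\Sigma^{-1}\hat G$. Then $q:=\lim P(\rho_T\le0)$ lies in $(0,1)$, and for every $x$ and $y$,*
$$P(\rho_T\le0,\ \tau\le y)-P(\rho_T\le0)P(\tau\le y)\to q(1-q)>0 .$$

Here $\rho_T$ is a scaled coefficient from the regression of the proxy on the VAR residuals. For an irrelevant proxy the limit is $1/4$.

The last result dispenses with Assumption 3 by using the norm of $\Gamma^*$. It is not needed for the first three.

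**Proposition 4 (Other normalizations).** *Let Assumption 2 hold. Let $\theta$ obey any affine restrictions under which $f(\hat\theta)=\mu(\hat\sigma)$ and $f(\hat\theta^*)=\mu(\hat\sigma^*)$ with probability tending to one. Let $\hat V_\theta^{-1/2}$ be any matrix $M$ with $M'M=\hat V_\theta^{-1}$. Then $T^{1/2}/\|\Gamma^*\|=O_p(1)$. If $\tau$ is built from $\|\Gamma^*\|^2$, with $p$ the $\chi^2_{\dim\theta}$ cdf at some $x>0$, then $\tau\to_p-\infty$ and $d_T(\tau,y)\to0$ for every $y$.*

We add three remarks.

(i) Propositions 1 and 2 preserve ACF's practical conclusion. Conditioning on acceptance under strong proxies, or on rejection under weak proxies, changes the coverage of any confidence set computed from the data by $o(1)$.

(ii) The proof of Proposition 1 uses only $N^{1/2}(p_T-p)\to_p0$. It applies to any bootstrap statistic, with any restrictions on $\theta$.

(iii) Proposition 4 shows that $\Gamma^*$ has no finite limit under weak proxies, so ACF's Proposition 4 also needs amending. Their proof of it uses the exact fit $f(\hat\theta)=\mu(\hat\sigma)$, as ours does. We make no weak-proxy claim for over-identified estimators.

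## 6. Conclusions

The pre-test avoids pre-testing bias for two different reasons. With strong proxies its outcome is asymptotically decided by simulation noise. With weak proxies it rejects with probability tending to one. In the second case the direction of the rejection still carries information about the sample, so later inference should condition only on the decision.

---

# SUPPLEMENT

## S.1 Notation and standard results

We use three standard facts.

**(F1)** A real analytic function on a connected open subset of $\mathbb R^d$ is either identically zero or nonzero almost everywhere (Mityagin, 2020).

**(F2)** If $k$ is bounded and measurable and $Z$ is a nondegenerate Gaussian vector, then $a\mapsto Ek(a+Z)$ is real analytic (Lehmann and Romano, 2005, Theorem 2.7.1).

**(F3)** Let $X_T\to_dX$ in a metric space, with $X\in\mathbb D_0$ almost surely. Suppose that $\varphi_T,\varphi$ are measurable and that $\varphi_T(a_T)\to\varphi(a)$ whenever $a_T\to a\in\mathbb D_0$, also along subsequences. Then $\varphi_T(X_T)\to_d\varphi(X)$ (van der Vaart, 1998, Theorem 18.11).

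Let $\mathcal G$ be the set of $n\times s$ matrices of rank $s$. It is open, has full measure, and is connected because $s<n$. For $g\in\mathcal G$, let $b(\Sigma,g)$ be the Gram–Schmidt orthonormalization of the columns of $g$ in the inner product $\Sigma^{-1}$. The columns are taken in reverse order if $\Lambda$ is upper triangular. The map $b$ is analytic, and
$$b(\Sigma,gD)=b(\Sigma,g)\operatorname{sgn}(D)\quad\text{for every nonsingular diagonal }D. \tag{S.1}$$
Write $b(g):=b(\Sigma_u,g)$.

When $\Sigma$ is positive definite and $G\in\mathcal G$, the equation $f(\theta)=\mu(\sigma)$ is equivalent to
$$G=B\Lambda',\qquad B'\Sigma^{-1}B=I_s. \tag{S.2}$$
Under Assumption 3 it has exactly one solution. Hence
$$\hat B=b(\hat\Sigma,\hat G),\qquad\hat\Lambda=\hat G'\hat\Sigma^{-1}\hat B, \tag{S.3}$$
and likewise in the bootstrap sample.

Let $Z$ be a centered Gaussian $n\times s$ matrix whose variance is the $G$-block of $V$. Under Assumption 2, $\xi_T:=T^{1/2}\hat G\to_d\xi$, where $\xi$ is distributed as $B_0C'+Z$ and so has a density.

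## S.2 Auxiliary lemmas

With $A:=\Sigma^{-1}B$, define the linear maps
$$R(\dot B,\dot\Lambda):=(A'\dot B+\dot B'A,\;\dot B\Lambda'+B\dot\Lambda'),\qquad S(\dot\Sigma,\dot G):=(A'\dot\Sigma A,\;\dot G).$$
The map $S$ is onto whenever $B$ has rank $s$.

**Lemma S.1.** *At any solution of (S.2) with $G\in\mathcal G$, and for positive definite $\hat V$,*
$$J_\theta'(J_\sigma\hat VJ_\sigma')^{-1}J_\theta=R'(S\hat VS')^{-1}R .$$

The right side remains continuous at $\Lambda=0$. For $g\in\mathcal G$, let $H(g)$ be its value at $\Sigma=\Sigma_u$, $B=b(g)$, $\Lambda=0$ and $\hat V=V$, with $\theta$ as in Assumption 3. For an $n\times s$ matrix $\Delta$, let $m_g(\Delta)$ be the first element of the vector obtained by applying $H(g)^{1/2}$ to $(\Delta,0)$. With $K:=\operatorname{diag}(1,0,\dots,0)$ of order $s$, define
$$\kappa(g):=m_g(b(g)K),\qquad h_g(\tilde g):=m_g(b(\tilde g)-b(g)),\qquad \pi(g):=P(h_g(g+Z)\le0).$$

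**Lemma S.2.** *Let $0<p<1$. For almost every $g$: (a) $\kappa(g)\ne0$; (b) $P(h_g(g+Z)=0)=0$; (c) $\pi(g)\ne p$.*

**Lemma S.3.** *Under Assumptions 2 and 3, $(\xi_T,p_T)\to_d(\xi,\pi(\xi))$.*

## S.3 Proofs of lemmas and propositions

### S.3.1 Proof of Lemma S.1

By (S.2), $\Lambda$ is nonsingular, $\Sigma^{-1}G=A\Lambda'$ and $A'B=I_s$. Differentiation gives
$$J_\sigma(\dot\Sigma,\dot G)=(\Lambda A'\dot G+\dot G'A\Lambda'-\Lambda A'\dot\Sigma A\Lambda',\;\dot G),$$
$$J_\theta(\dot B,\dot\Lambda)=(\dot\Lambda\Lambda'+\Lambda\dot\Lambda',\;\dot B\Lambda'+B\dot\Lambda').$$
For symmetric $O$, consider the invertible linear map
$$L(O,X):=\big(\Lambda^{-1}(\Lambda A'X+X'A\Lambda'-O)(\Lambda')^{-1},\;X\big).$$
Substitution gives $LJ_\sigma=S$ and $LJ_\theta=R$. The factor $L$ cancels in $R'(S\hat VS')^{-1}R$. ∎

### S.3.2 Proof of Lemma S.2

(a) At $\Lambda=0$, the first block of $R$ depends only on $\dot B$ and is onto the symmetric matrices (take $\dot B=BO/2$). The second depends only on $\dot\Lambda$ and is injective in it. So the analytic matrix $H(g)$ has constant rank. Its root is then analytic, since locally
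$$H(g)^{1/2}=\frac1{2\pi i}\oint z^{1/2}(zI-H(g))^{-1}dz$$
over a fixed contour in the right half-plane that encloses the nonzero eigenvalues. Hence $\kappa$ is analytic on $\mathcal G$.

Choose $g$ with $g'\Sigma_u^{-1}g=I_s$ and first column $(c,0,\dots,0)'$, $c>0$. Then $b(g)=g$, and $(gK,0)$ is $c$ times the first coordinate vector. Since $R(gK,0)=(2K,0)\neq0$, this vector is not in the kernel of the positive semidefinite matrix $H(g)^{1/2}$. Thus $\kappa(g)=c\,[H(g)^{1/2}]_{11}>0$, and (F1) gives (a).

(b) Fix $g$ with $\kappa(g)\ne0$, and put $D_0:=I_s-2K$. By (S.1),
$$h_g(gD_0)=-2\kappa(g)\neq0 .$$
As $h_g$ is analytic on $\mathcal G$, (F1) gives (b).

(c) For the same $g$ and any diagonal $D$, let $\psi(D):=P(h_g(gD+Z)\le0)$. By (F2), $\psi$ is analytic on $\mathbb R^s$. As $r\to\infty$, (S.1) gives
$$h_g(rgD_0+Z)=h_g(gD_0+Z/r)\to-2\kappa(g)\quad\text{a.s.},$$
so $\psi(rD_0)$ tends to 0 or 1. Hence $\psi$ is not identically $p$, and $\psi(D)\neq p$ for almost every $D$ by (F1).

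If $D$ has positive diagonal, then $b(gD)=b(g)$, so $h_{gD}=h_g$ and $\psi(D)=\pi(gD)$. By Fubini's theorem, there is one such $D$ with $\pi(gD)\ne p$ for almost every $g$. Since $g\mapsto gD$ is a linear bijection, (c) follows. ∎

### S.3.3 Proof of Lemma S.3

Let $Q_T$ be the bootstrap law of $T^{1/2}(\hat\sigma^*-\hat\sigma)$, viewed as an element of the space of laws with a metric for weak convergence. Then $p_T$ is a nonrandom measurable function of $T$ and of $(\xi_T,\hat\Sigma,\hat V,Q_T)$. By Assumption 2, this quadruple converges in distribution to $(\xi,\Sigma_u,V,N(0,V))$. By (F3), it suffices to prove $p_T\to\pi(g)$ when the quadruple is nonrandom and converges to $(g,\Sigma_u,V,N(0,V))$, with $g\in\mathcal G$ satisfying Lemma S.2(b).

In that case, (S.1) and (S.3) give $\hat B=b(\hat\Sigma,\xi_T)\to b(g)$ and $\hat\Lambda\to0$. Lemma S.1 and continuity of the matrix root give $\hat V_\theta^{-1/2}\to H(g)^{1/2}$. Under $P^*$ we have $(\hat\Sigma^*,T^{1/2}\hat G^*)\to_d(\Sigma_u,g+Z)$, and $g+Z\in\mathcal G$ almost surely. So $(\hat B^*,\hat\Lambda^*)\to_d(b(g+Z),0)$, and therefore
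$$T^{-1/2}(\Gamma_1^*-x)\to_dh_g(g+Z).$$
The limit has no atom at zero, so $p_T\to\pi(g)$. ∎

### S.3.4 Proof of Proposition 1

Let $\mathbb I_j$ indicate that replication $j$ does not exceed $x$. Take i.i.d. uniform variables $\tilde v_j$ on $(0,1)$, independent of everything else. Set $v_j:=p_T\tilde v_j$ if $\mathbb I_j=1$, and $v_j:=p_T+(1-p_T)\tilde v_j$ otherwise. Given the data, the $v_j$ are i.i.d. uniform and $\mathbb I_j=\mathbb I\{v_j\le p_T\}$ almost surely. Hence
$$\zeta:=(Np(1-p))^{-1/2}\sum_{j=1}^N(\mathbb I\{v_j\le p\}-p)$$
is independent of the data, and $\zeta\to_dN(0,1)$ by the de Moivre–Laplace theorem.

The indicators $\mathbb I_j$ and $\mathbb I\{v_j\le p\}$ differ with conditional probability $|p_T-p|$. Thus
$$E^*\big|N^{1/2}(\hat p-p)-(p(1-p))^{1/2}\zeta\big|\le N^{1/2}|p_T-p|\to_p0 .$$
Since $\hat U\to_pp(1-p)$, Markov's inequality gives $\tau-\zeta\to_p0$.

For a fixed interval $\mathcal I$, put $\delta:=\mathbb I\{\tau\in\mathcal I\}-\mathbb I\{\zeta\in\mathcal I\}$. Then $E|\delta|\to0$, because the normal law has no atoms. As $\zeta$ is independent of the data, for every data event $\mathcal E$,
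$$|\operatorname{Cov}(\mathbb I_{\mathcal E},\mathbb I\{\tau\in\mathcal I\})|=|\operatorname{Cov}(\mathbb I_{\mathcal E},\delta)|\le E|\delta|,$$
and also $E|P^*(\tau\in\mathcal I)-P(\zeta\in\mathcal I)|\le E|\delta|$. Taking $\mathcal I=(-\infty,y]$ and $\mathcal I=[-y,y]$ proves all three claims. ∎

### S.3.5 Proof of Proposition 2

Since $E^*(\hat p-p_T)^2\le1/(4N)$, Lemma S.3 gives
$$(\xi_T,\hat p)\to_d(\xi,\pi(\xi)). \tag{S.4}$$
As $\xi$ has a density, Lemma S.2(c) gives $\pi(\xi)\ne p$ almost surely. The claims on the order of $\tau$ follow from $N^{-1/2}|\tau|=\hat U^{-1/2}|\hat p-p|$ and $\hat U=O_p(1)$. Finally, $d_T(|\tau|,y)\le P(|\tau|\le y)\to0$. ∎

### S.3.6 Proof of Proposition 3

Take $g$ with $\kappa(g)\ne0$ such that $A:=\Sigma_u^{-1}b(g)$ has first element $A_1\neq0$. This excludes only a null set. If $A'\Delta=0$, then $R(\Delta,0)=0$ at $\Lambda=0$, so $m_g(\Delta)=0$. Since $A'b(g)=1$, it follows that $m_g(\Delta)=\kappa(g)A'\Delta$ for every $\Delta$.

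Taking $\Delta=(1,0,\dots,0)'$ gives $\kappa(g)A_1=[H(g)^{1/2}]_{11}\ge0$, so $\kappa(g)$ has the sign of $A_1$. Moreover,
$$h_g(g+Z)=\kappa(g)\,\big(A'b(g+Z)-1\big).$$
The bracket is almost surely negative by the Cauchy–Schwarz inequality, because $n\geq2$. Hence $\pi(g)=\mathbb I\{A_1>0\}$.

Let $\rho$ be the first element of $\Sigma_u^{-1}\xi$. It is a nondegenerate Gaussian variable, so $q=P(\rho\le0)\in(0,1)$. By (S.4), $(\rho_T,\hat p)\to_d(\rho,\mathbb I\{\rho>0\})$. Since $0<p<1$ and $|\tau|\to_p\infty$, the events $\{\tau\le y\}$ and $\{\rho_T\le0\}$ differ with probability tending to zero. The difference in the proposition therefore tends to $q-q^2$. ∎

### S.3.7 Proof of Proposition 4

Both estimators satisfy (S.2) with probability tending to one, so they are $O_p(1)$. Lemma S.1 applies, since it does not use triangularity. Put $\Delta:=\hat B^*-\hat B$. By (S.2) and $\hat\Sigma^*-\hat\Sigma\to_p0$, the first block of $R(\hat\theta^*-\hat\theta)$ is
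$$A'\Delta+\Delta'A=\hat B^{*\prime}\hat\Sigma^{-1}\hat B^*-I_s-\Delta'\hat\Sigma^{-1}\Delta=-\Delta'\hat\Sigma^{-1}\Delta+o_p(1).$$
As $S\hat VS'=O_p(1)$, the first claim follows once $1/\|\Delta\|=O_p(1)$.

By (S.2), $\hat B\hat B'=\hat G(\hat G'\hat\Sigma^{-1}\hat G)^{-1}\hat G'$, and likewise in the bootstrap sample. Assumption 2 gives $T^{1/2}(\hat G,\hat G^*)\to_d(\xi,\xi+Z)$, with $Z$ independent of $\xi$. Since $s<n$, the column spaces of $\xi$ and $\xi+Z$ differ almost surely. So $\hat B^*\hat B^{*\prime}-\hat B\hat B'$ has an almost surely nonzero limit in distribution. Its norm is at most $(\|\hat B\|+\|\hat B^*\|)\|\Delta\|$, which proves $1/\|\Delta\|=O_p(1)$.

Consequently $P^*(\|\Gamma^*\|^2\le x)\to_p0$, so $\hat p\to_p0$ and $\tau\to_p-\infty$. Finally, $d_T(\tau,y)\le P(\tau>y)\to0$. ∎
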